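# Two-sided bounds on the global input-output difference of frozen-equivalent LPV models, without minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Linear Parameter-Varying (LPV) models with the same frozen transfer functions can respond differently once the scheduling signal moves. Alkhoury, Petreczky and Mercère bounded this difference from above for frozen-minimal models of equal order. We bound it from both sides for quadratically stable discrete-time models with bounded matrices, of any orders and without minimality. Let $N$ be the sum of the orders and $a<1$ the contraction factor over one interval of constant scheduling. Let $\kappa$ be the largest error seen within $N$ intervals after a unit input confined to one interval. The worst-case peak-to-peak error lies between $\kappa$ and
$$\Big[N+\tfrac12\Big(\big(\tfrac{1+a}{1-a}\big)^N-1\Big)\Big]\kappa,$$
and both factors are best possible as functions of $N$ and $a$. For analytic dependence on a compact convex scheduling set with interior, the error under scheduling jumps of size at most $\delta$ is either zero or of exact order $\delta^r$, where $1\le r\le N-1$. Every such $r$ occurs. The main tool is a Cayley–Hamilton theorem for products of noncommuting contractions.

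## 1. INTRODUCTION

An LPV model can be identified globally, from an experiment in which the scheduling variable moves, or locally, by interpolating time-invariant models estimated at fixed operating points (Tóth, 2010). Local experiments reveal only the frozen transfer functions. Without a structural assumption, they do not determine the similarity transformations that make the local models coherent (Zhang and Ljung, 2017; see also Zhang et al., 2020). In general, a local method can therefore guarantee only a model that is *frozen-equivalent* to the true one, and one needs to know how far apart two such models can be.

Alkhoury et al. (2017) gave an explicit upper bound, recalled in (3) below. We know of no later improvement of it. The bound is built from the similarity transformation between the frozen models, so these must be minimal and of equal order. A pole-zero cancellation at a single operating point makes it inapplicable. When it does apply, it can exceed the true error by an arbitrarily large factor (Section 4).

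This paper replaces the similarity transformation by finitely many kernels of the difference of the two models. For quadratically stable models with bounded matrices and total order $N$, we obtain the following.

1. We give upper and lower bounds on the worst-case error whose ratio depends only on $N$ and the contraction factor. Minimality, continuity and equal orders are not needed, and a version holds without frozen equivalence. A longer, model-independent horizon brings the ratio arbitrarily close to one (Theorem 1).
2. The constants and the horizon $N$ are optimal among frozen-equivalent pairs (Theorem 2). The extremal pairs have unit dwell time and are not frozen-minimal.
3. For analytic models on a compact convex set with interior, we determine the error as a function of the scheduling speed, up to constant factors. These factors are uniform over each finite-dimensional class of dependence, such as the affine one, once the dimensions, dwell time and contraction factor are fixed (Theorem 4).

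Several earlier ideas are related. Words shorter than $N$ decide the *exact* equivalence of two weighted automata (Schützenberger, 1961; Tzeng, 1992), and realization theory gives similar tests for LPV models (Petreczky et al., 2017). Theorem 1 is a quantitative form of such a test. Estimates obtained through realization theory typically involve inverses of reachability and observability matrices, as in the stability results of Petreczky et al. (2026). Ours do not. Upper bounds linear in the speed are classical for slowly varying systems (Zames and Wang, 1991), and what Theorem 4 adds is the matching lower bound and the higher orders.

For a single matrix, our key lemma is the classical estimate of the remainder of $z^m$ modulo the characteristic polynomial (see Pták, 1978). Its closest noncommutative relative is Theorem A of Bochi (2003), which bounds norms of products through the joint spectral radius. Our proof uses the orthogonalization of Arnoldi (1951), which Kiefer and Wachter (2014) extended to several matrices in order to minimize automata.

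**Outline of the paper.** Section 2 fixes the setting and recalls the earlier bound. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. PROBLEM FORMULATION

**Definition 1 (LPV models).** An LPV model $\Sigma=(A(\cdot),B(\cdot),C(\cdot))$ of order $n\ge1$ is a system
$$x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t),\qquad x(0)=0,\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^{n_u}$, $y(t)\in\mathbb R^{n_y}$ and $p(t)\in\mathbb P\subset\mathbb R^{n_p}$. The maps $A,B,C$ are bounded on $\mathbb P$. We write $y=Y_\Sigma(u,p)$.

We use $p$ for a scheduling signal and $\mathbf p$ for a point of $\mathbb P$. The norm $\|\cdot\|$ is Euclidean or the induced matrix norm, and $\|u\|_\infty=\sup_t\|u(t)\|$. Throughout, $\hat\Sigma=(\hat A,\hat B,\hat C)$ is a second model, of order $\hat n$, with the same $n_u$, $n_y$ and $\mathbb P$. We put
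$$N=n+\hat n,\qquad e=Y_\Sigma(u,p)-Y_{\hat\Sigma}(u,p).$$

**Definition 2 (Frozen equivalence and minimality).** The models are *frozen-equivalent* if $(A(\mathbf p),B(\mathbf p),C(\mathbf p))$ and $(\hat A(\mathbf p),\hat B(\mathbf p),\hat C(\mathbf p))$ have the same transfer function for each $\mathbf p\in\mathbb P$. A model is *frozen-minimal* if each of its frozen triples is controllable and observable.

**Definition 3 (Worst-case error).** For an integer $\Delta\ge1$, let $\mathcal S_\Delta$ be the set of signals $p$ that take a constant value $p_k$ on each interval $\{k\Delta,\dots,k\Delta+\Delta-1\}$. Thus $\mathcal S_1$ contains all signals. Fix a phase $i\in\{0,\dots,\Delta-1\}$. For $\delta\in[0,\infty]$, let
$$E(\delta)=\sup\big\{\|e(k\Delta+i)\| : k\ge0,\ \|u\|_\infty\le1,\ p\in\mathcal S_\Delta,\ \textstyle\sup_j\|p_{j+1}-p_j\|\le\delta\big\}.\tag{2}$$
We write $E=E(\infty)$. The finite-horizon error $E_L$ is defined like $E$, but with $k=L$. The dependence on $\Delta$ and $i$ is left implicit.

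We now recall the result to be improved. Assume that $\mathbb P$ is compact and that the models are continuous, frozen-equivalent and frozen-minimal, with $\|A(\mathbf p)\|\le\alpha<1$ and $\|\hat A(\mathbf p)\|\le\hat\alpha<1$. There is then a unique invertible $T(\mathbf p)$ with
$$A=T\hat AT^{-1},\qquad B=T\hat B,\qquad \hat C=CT.$$
Let $K_B,K_C,K_T$ be the suprema of $\|B\|,\|C\|,\|T\|$. Let $\mu_1$ bound the peak gain from $u$ to the state of $\hat\Sigma$, and put $K_M(p)=\sup_t\|I-T(p(t))T(p(t+1))^{-1}\|$. Theorem 1 of Alkhoury et al. (2017) states that, for $p\in\mathcal S_\Delta$,
$$\|e(k\Delta+i)\|\le\frac{\alpha^i}{1-\alpha^\Delta}\,K_M(p)\,(\alpha K_T\mu_1+K_B)\,K_C\,\|u\|_\infty.\tag{3}$$
We denote by $g$ the supremum over $p\in\mathcal S_\Delta$ of the factor multiplying $\|u\|_\infty$, so that $E\le g$.

## 3. MAIN RESULTS

### 3.1 Preliminaries

The signal $e$ is the output of the model
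$$A_e=\operatorname{diag}(A,\hat A),\qquad B_e=\begin{bmatrix}B\\ \hat B\end{bmatrix},\qquad C_e=[\,C,\ -\hat C\,].$$
We group time into intervals of length $\Delta$, as in the standard lifting construction, and define
$$F=A_e^\Delta,\quad R=[A_e^{\Delta-1}B_e,\dots,B_e],\quad \Theta=C_eA_e^i,\quad D=[C_eA_e^{i-1}B_e,\dots,C_eB_e],$$
with $D=0$ if $i=0$. For $m\ge0$, the $m$-th *error kernel* is
$$H_m(\mathbf p_0,\dots,\mathbf p_{m+1})=\Theta(\mathbf p_{m+1})F(\mathbf p_m)\cdots F(\mathbf p_1)R(\mathbf p_0).\tag{4}$$
It maps the input on one interval to the error $m+1$ intervals later.

The matrices $D$ and $H_m$ act on stacked input samples $w=(w_1,w_2,\dots)$. We write $\|w\|_\infty=\max_j\|w_j\|$ and $\|H\|_*=\sup_{\|w\|_\infty\le1}\|Hw\|$. Define
$$\eta=\sup_{\mathbf p}\|D(\mathbf p)\|_*,\qquad \kappa(\delta)=\max_{m<N}\ \sup_{\max_j\|\mathbf p_{j+1}-\mathbf p_j\|\le\delta}\|H_m(\mathbf p_0,\dots,\mathbf p_{m+1})\|_*,\qquad \kappa=\kappa(\infty).\tag{5}$$
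These numbers depend only on the two input-output maps, and they involve only the first $N$ kernels. Frozen equivalence gives $C_eA_e^lB_e=0$ for all $l$, and hence $\eta=\kappa(0)=0$.

For an individual signal $p\in\mathcal S_\Delta$ and $m<k$, let $\kappa_{k,m}(p)$ be the largest value of $\|H_s\|_*$, $s<N$, over the subsequences of $(p_{k-m-1},\dots,p_k)$ that have $s+2$ terms and keep both end points.

**Assumption 1.** There are a matrix $P>0$ and a number $a\in[0,1)$ such that $F(\mathbf p)^\top PF(\mathbf p)\le a^2P$ for all $\mathbf p\in\mathbb P$.

This is what we mean by quadratic stability. Under the hypotheses of (3), it holds with $P=I$ and $a=\max(\alpha,\hat\alpha)^\Delta$.

The following lemma is the key to all our results. Write $[m]=\{1,\dots,m\}$. For $S=\{j_1<\dots<j_s\}$, put $F_S=F_{j_s}\cdots F_{j_1}$, with $F_\emptyset=I$.

**Lemma 1 (Cayley–Hamilton theorem for products).** *Let $F_1,\dots,F_m$, $m\ge N$, be linear maps of norm at most $a\ge0$ on an $N$-dimensional real inner product space. For every vector $v$ there are real numbers $\lambda_S$ such that*
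$$F_m\cdots F_1v=\sum_{S\subset[m],\ |S|<N}\lambda_SF_Sv,\qquad |\lambda_S|\le\binom{m-|S|-1}{N-1-|S|}a^{m-|S|}.\tag{6}$$

The maps need not commute. The coefficients depend on the maps and on $v$, but their bounds do not. The sum of these bounds is
$$c_m(a)=\sum_{s=0}^{N-1}\binom ms\binom{m-s-1}{N-1-s}a^{m-s}\qquad(m\ge N).\tag{7}$$
We put $c_m(a)=1$ for $m<N$, and $G_L(a)=\sum_{m\ge L}c_m(a)$.

**Lemma 2.** *For $0\le a<b<1$ and $L\ge N$,*
$$G_N(a)=\frac12\Big[\Big(\frac{1+a}{1-a}\Big)^N-1\Big],\qquad G_L(a)\le(a/b)^{L-N+1}G_N(b).$$

The proofs of Lemmas 1 and 2 are in Appendices A.1 and A.2.

### 3.2 General error bound

**Theorem 1 (Two-sided difference characterization).** *Let $\Sigma$ and $\hat\Sigma$ satisfy Assumption 1.*

*(i) For all $p\in\mathcal S_\Delta$, all bounded $u$ and all $k\ge0$,*
$$\|e(k\Delta+i)\|\le\Big(\eta+\sum_{m=0}^{k-1}c_m(a)\,\kappa_{k,m}(p)\Big)\|u\|_\infty.\tag{8}$$

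*(ii) For all $\delta\in[0,\infty]$,*
$$\max\{\eta,\kappa(\delta)\}\le E(\delta)\le\eta+\sum_{m\ge0}c_m(a)\,\kappa\big((m+1)\delta\big).\tag{9}$$
*In particular, frozen-equivalent models satisfy*
$$\kappa\le E\le\Big[N+\frac12\Big(\Big(\frac{1+a}{1-a}\Big)^N-1\Big)\Big]\kappa.\tag{10}$$

*(iii) For every $L\ge N$,*
$$E_L\le E\le E_L+G_L(a)\kappa\le(1+G_L(a))E_L.\tag{11}$$

The proof is in Appendix A.3. The factors in (10) and (11) do not depend on $B,C,\hat B,\hat C$, on the condition number of $P$, or on the distance from non-minimality. By Lemma 2, the horizon needed to know $E$ to a given *relative* accuracy depends only on $N$, $a$ and that accuracy.

**Theorem 2 (Optimality).** *Let $n,\hat n\ge1$, $0<a<1$, $\Delta=1$ and $\mathbb P=[0,1]$. Consider the frozen-equivalent single-input single-output pairs of orders $n,\hat n$ with smooth matrices and $\|A\|,\|\hat A\|\le a$.*

*(i) Over the pairs with $\kappa>0$, and for each $L\ge N$,*
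$$\min\frac E\kappa=1,\qquad \sup\frac E\kappa=N+G_N(a),\qquad \sup\frac{E-E_L}{\kappa}=G_L(a).$$

*(ii) Some pair has $E_{N-1}=0<E$.*

*(iii) Some pair has $\kappa(\delta)=0$ for all small $\delta$, although $E(\delta)>0$ for all $\delta>0$.*

The proof is in Appendix A.4. Part (ii) shows that the horizon $N$ cannot be shortened. Part (iii) shows that the argument $(m+1)\delta$ in (9) cannot be replaced by $\delta$.

### 3.3 Special cases

For long intervals, stability of the frozen models suffices, and the horizon $N$ becomes asymptotically exact.

**Theorem 3 (Switching interval).** *Let $\mathbb P$ be compact and let $A,\hat A$ be continuous, with all eigenvalues of modulus less than $\rho<1$. There is a constant $M$, depending only on $A,\hat A,\rho$, such that for all $\Delta$ with $4NM\rho^\Delta\le1$ and all phases $i$,*
$$E_N\le E\le(1+2NM\rho^\Delta)E_N.$$

The proof is in Appendix A.5.

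We turn to the scheduling speed. For differentiable models, put
$$\gamma_j=\max_{m<N}\ \max_{|\nu|=j}\ \sup_{\mathbf p\in\mathbb P}\|\partial^\nu H_m(\mathbf p,\dots,\mathbf p)\|_*,\tag{12}$$
where $\partial^\nu$ is a partial derivative of order $j$ in the $(m+2)n_p$ variables of $H_m$. Note that $\gamma_0=\kappa(0)$.

**Theorem 4 (Speed of change of the scheduling parameter).** *Let $\mathbb P$ be compact and convex with nonempty interior. Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a connected open neighborhood of $\mathbb P$. There is a constant $K$, depending only on $\mathbb P,\mathcal F,N,n_u,n_y,\Delta,a$, with the following property. If all matrix entries of $\Sigma$ and $\hat\Sigma$ lie in $\mathcal F$ and Assumption 1 holds, then*
$$K^{-1}\Big(\eta+\sum_{j=0}^{N-1}\gamma_j\delta^j\Big)\le E(\delta)\le K\Big(\eta+\sum_{j=0}^{N-1}\gamma_j\delta^j\Big),\qquad 0\le\delta\le1.\tag{13}$$
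*If the models are also frozen-equivalent, then*
$$K^{-1}\delta^{N-1}E\le E(\delta)\le K\delta E,\qquad 0\le\delta\le1.\tag{14}$$
*In that case either $E=0$, or $E(\delta)$ has exact order $\delta^r$ as $\delta\to0$, where $r=\min\{j:\gamma_j>0\}$ lies in $\{1,\dots,N-1\}$. For all $n,\hat n$, each such $r$ is attained by polynomial models with $\Delta=1$.*

The proof is in Appendix A.6. Every analytic pair is covered, by taking for $\mathcal F$ the span of its entries. Taking for $\mathcal F$ the affine functions gives one constant for all affine models with the given dimensions, $\mathbb P$, $\Delta$ and $a$. The left inequality in (14) bounds the error under arbitrarily fast scheduling by the error under slow scheduling. By Theorem 2(iii) and its proof, analyticity cannot be weakened to smoothness.

Finally, quadratic stability is needed only for the explicit constants.

**Theorem 5 (Stability).** *Replace Assumption 1 by the condition $\|F(\mathbf p_m)\cdots F(\mathbf p_1)\|\le M\rho^m$ for all $m\ge1$ and all points of $\mathbb P$, where $M\ge1$ and $0<\rho<1$. Then (8), (9) and (11) hold with $c_m(a)$ replaced by exponentially decaying weights that depend only on $N,M,\rho$, and with $G_L(a)$ replaced by their tail sums. Theorem 4 holds with $K$ depending on $M,\rho$ in place of $a$.*

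The proof is in Appendix A.7.

### 3.4 Discussion: basic trade-offs

The next lemma, proved in Appendix A.8, relates the kernels to the quantities in (3).

**Lemma 3.** *Under the hypotheses of (3), put $\hat R=[\hat A^{\Delta-1}\hat B,\dots,\hat B]$. Then*
$$\begin{aligned}H_m=\sum_{j=0}^m\ &(CA^i)(\mathbf p_{m+1})\,A(\mathbf p_m)^\Delta\cdots A(\mathbf p_{j+1})^\Delta\\ &\times\big[T(\mathbf p_j)-T(\mathbf p_{j+1})\big]\,\hat A(\mathbf p_j)^\Delta\cdots\hat A(\mathbf p_1)^\Delta\hat R(\mathbf p_0),\end{aligned}\tag{15}$$
*and $\kappa_{k,m}(p)\le(m+1)\,\alpha^iK_M(p)K_T\mu_1K_C$. If moreover $\mathbb P$ is convex and $E(\delta)=o(\delta)$ for every phase, then $T$ is constant.*

The comparison with (3) has three aspects.

1. **Size.** Inserting Lemma 3 in (8) recovers a bound proportional to $\alpha^iK_M(p)$, as in (3). The upper bounds in (11) are at most $(1+G_L(a))E$, and hence at most $(1+G_L(a))g$, where $G_L(a)\to0$. In the other direction, Section 4 shows that $g/E$ is unbounded.
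2. **Speed.** By Lemma 3, the error of a *fixed* frozen-minimal pair with nonconstant $T$ on a convex set cannot be $o(\delta)$ at every phase. Its linear term may nevertheless be negligible at the speeds of interest. Formula (13) identifies the dominant term at each speed.
3. **Cost.** Computing $\kappa$ requires a maximization over $N+1$ operating points, whereas $g$ requires two. The factor in (10) is exponential in $N$. For a well-conditioned pair, $g$ may thus be smaller than the upper bound in (10), and one should use (11). Theorem 2 shows that this factor is unavoidable in general. We do not claim that it is optimal within the frozen-minimal subclass.

## 4. ILLUSTRATIVE EXAMPLE

Let $\Delta=1$, $\mathbb P=[0,1]$ and $0<\varepsilon\le1/5$. Define
$$\hat A=\varepsilon\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad \hat B(\mathbf p)=\begin{bmatrix}\mathbf p\\-1\end{bmatrix},\quad C(\mathbf p)=[-\mathbf p,\ 1],\quad T(\mathbf p)=I+\int_0^{\mathbf p}\begin{bmatrix}1&s\\s&s^2\end{bmatrix}ds,$$
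and put $A=T\hat AT^{-1}$, $B=T\hat B$ and $\hat C=CT$.

The models are frozen-equivalent by construction. They are frozen-minimal because $\hat A$ has no real eigenvector and $\hat B,\hat C$ never vanish. Since $I\le T\le\frac73I$, we have $\|A\|,\|\hat A\|\le\frac12$. So (3) applies. Theorem 4 also applies, with $N=4$ and a space $\mathcal F$ independent of $\varepsilon$.

Each $H_m$ is $\varepsilon^m$ times a function independent of $\varepsilon$. By (15),
$$H_0(\mathbf p_0,\mathbf p_1)=\int_{\mathbf p_1}^{\mathbf p_0}(s-\mathbf p_1)(\mathbf p_0-s)\,ds=\frac{(\mathbf p_0-\mathbf p_1)^3}{6}.$$
The linear part of $H_m$ at $(\mathbf p,\dots,\mathbf p)$ is
$$\sum_{j=0}^m(\mathbf p_j-\mathbf p_{j+1})\,(CA^{m-j}T'\hat A^j\hat B)(\mathbf p).$$
Since $CT'=0$ and $T'\hat B=0$, it vanishes for $m\le1$. For $m=2$ and $\mathbf p=0$, it equals $\varepsilon^2(\mathbf p_1-\mathbf p_2)$.

Hence $\gamma_0=0$, $\gamma_1$ is of order $\varepsilon^2$, $\gamma_2=O(\varepsilon)$, and $\gamma_3$ is of order one. Using $2\varepsilon\delta^2\le\varepsilon^2\delta+\delta^3$ in (13), we obtain
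$$K^{-1}(\varepsilon^2\delta+\delta^3)\le E(\delta)\le K(\varepsilon^2\delta+\delta^3),\qquad 0\le\delta\le1,$$
with an absolute constant $K$. The error is linear in the speed for $\delta\le\varepsilon$ and cubic for $\delta\ge\varepsilon$. So the term of degree $N-1$ in (13) is needed even for frozen-minimal models.

Now apply (3) to a signal that steps from $\delta$ to $0$. Then $K_M(p)$ is at least the spectral radius of $T(\delta)-I$, which is at least $\delta$. Also $K_BK_C\ge|C(0)B(0)|=1$. Both estimates survive any constant changes of basis in the two models. The factor in (3) is therefore at least $\delta$, whereas for $\varepsilon=\delta$ the true error is at most $2K\delta^3$. Restricting $\mathbb P$ to $[0,\delta]$ gives pairs with $g/E\ge1/(2K\delta^2)$, which tends to infinity as $\delta\to0$.

## 5. CONCLUSIONS

For quadratically stable frozen-equivalent LPV models, the first $N=n+\hat n$ error kernels determine the worst-case output difference up to an explicit factor. No minimality is required, and the factor is optimal as a function of $N$ and $a$. For analytic models on a compact convex set with interior, the derivatives of these kernels of order less than $N$ determine the dependence on the scheduling speed, up to constants. Two questions remain open. One is the best constant in (10) for frozen-minimal pairs. The other is an explicit value of the constant in Theorem 4, which we obtain by compactness.

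## REFERENCES

Alkhoury, Z., Petreczky, M., and Mercère, G. (2017). Comparing global input-output behavior of frozen-equivalent LPV state-space models. arXiv:1703.03679.

Arnoldi, W.E. (1951). The principle of minimized iterations in the solution of the matrix eigenvalue problem. *Quart. Appl. Math.*, 9, 17–29.

Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 368, 71–81.

Kiefer, S. and Wachter, B. (2014). Stability and complexity of minimising probabilistic automata. arXiv:1404.6673.

Petreczky, M., Ortega, J.-P., Rossmannek, F., and Daróczy, B. (2026). Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems. arXiv:2607.03849.

Petreczky, M., Tóth, R., and Mercère, G. (2017). Realization theory for LPV state-space representations with affine dependence. *IEEE Trans. Automat. Control*, 62. arXiv:1601.02777.

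Pták, V. (1978). An infinite companion matrix. *Comment. Math. Univ. Carolinae*, 19, 447–458.

Schützenberger, M.-P. (1961). On the definition of a family of automata. *Information and Control*, 4, 245–270.

Silverman, L.M. and Meadows, H.E. (1967). Controllability and observability in time-variable linear systems. *SIAM J. Control*, 5, 64–73.

Tóth, R. (2010). *Modeling and Identification of Linear Parameter-Varying Systems*. Springer.

Tzeng, W. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.*, 21, 216–227.

Zames, G. and Wang, L.Y. (1991). Local-global double algebras for slow $H^\infty$ adaptation: Part I. *IEEE Trans. Automat. Control*, 36, 130–142.

Zhang, Q. and Ljung, L. (2017). From structurally independent local LTI models to LPV model. *Automatica*, 84.

Zhang, Q., Ljung, L., and Pintelon, R. (2020). On local LTI model coherence for LPV interpolation. *IEEE Trans. Automat. Control*, 65.

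## Appendix A. PROOFS

### A.1 Proof of Lemma 1

The case $a=0$ is trivial. Otherwise divide each $F_j$ by $a$, so that we may assume $a=1$. For $U\subset[m]$ and $\max U<j\le m$, write $Uj=U\cup\{j\}$, with the convention $\max\emptyset=0$.

**Step one: orthogonalization along subsequences.** Define vectors $q_U$ and subspaces $V_U$ by
$$q_\emptyset=v,\quad V_\emptyset=\mathbb Rv,\qquad q_{Uj}=(I-\Pi_U)F_jq_U,\quad V_{Uj}=V_U+\mathbb Rq_{Uj},$$
where $\Pi_U$ is the orthogonal projection onto $V_U$. The vectors attached to the $|U|+1$ initial segments of $U$ are pairwise orthogonal, and their norms are nonincreasing. Since the dimension is $N$,
$$q_U=0\quad\text{whenever }|U|=N.\tag{A.1}$$

Let $Z_U=\{\sum_{S\subset U}\lambda_SF_Sv : |\lambda_S|\le1\}$, so that $Z_{Uj}=Z_U+F_jZ_U$. We claim that
$$x\in V_U\ \text{ and }\ \|x\|\le\|q_U\|\quad\Longrightarrow\quad x\in Z_U.\tag{A.2}$$
This is clear for $U=\emptyset$. Suppose it holds for $U$, and let $x\in V_{Uj}$ with $\|x\|\le\|q_{Uj}\|$. By orthogonality, we can write $x=y+tq_{Uj}$ with $y\in V_U$, $|t|\le1$ and $\|y\|\le\sqrt{1-t^2}\,\|q_{Uj}\|$. Then
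$$x=F_j(tq_U)+y',\qquad y'=y-t\,\Pi_UF_jq_U\in V_U.$$
The Cauchy–Schwarz inequality gives
$$\|y'\|\le\sqrt{1-t^2}\,\|q_{Uj}\|+|t|\,\|\Pi_UF_jq_U\|\le\big(\|q_{Uj}\|^2+\|\Pi_UF_jq_U\|^2\big)^{1/2}=\|F_jq_U\|\le\|q_U\|.$$
So both $tq_U$ and $y'$ lie in $Z_U$, and $x\in Z_{Uj}$. This proves (A.2).

**Step two: splitting the trajectory.** For $\max U\le l\le m$, define vectors $z_U^l$ by $z_\emptyset^l=F_{[l]}v$ and
$$z_{Uj}^j=(I-\Pi_U)F_j\Pi_Uz_U^{j-1},\qquad z_{Uj}^l=(I-\Pi_U)F_lz_{Uj}^{l-1}\quad(l>j).$$
We claim that
$$\|z_U^l\|\le\|q_U\|,\qquad \Pi_Uz_U^l\in[-1,1]\,q_U,\qquad z_U^{\max U}\in[-1,1]\,q_U.\tag{A.3}$$
These statements are clear for $U=\emptyset$. If they hold for $U$, then $z_{Uj}^j\in[-1,1]q_{Uj}$. The later steps are contractions, so $\|z_{Uj}^l\|\le\|q_{Uj}\|$. Finally, $z_{Uj}^l\perp V_U$, so $\Pi_{Uj}z_{Uj}^l$ is the projection of $z_{Uj}^l$ onto $\mathbb Rq_{Uj}$. This proves (A.3) for $Uj$.

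For $l>\max U$, the definitions give $z_U^l-F_lz_U^{l-1}\in V_U$. Hence
$$(I-\Pi_U)z_U^l=(I-\Pi_U)F_lz_U^{l-1}.\tag{A.4}$$
We next show that
$$(I-\Pi_U)z_U^l=\sum_{\max U<j\le l}z_{Uj}^l.\tag{A.5}$$
For $l=\max U$, both sides vanish by (A.3). If (A.5) holds at $l-1$, substitute
$$z_U^{l-1}=\Pi_Uz_U^{l-1}+\sum_{\max U<j<l}z_{Uj}^{l-1}$$
into (A.4). The first term gives $z_{Ul}^l$ and the others give $z_{Uj}^l$, which proves (A.5) at $l$.

**Step three: counting.** Let
$$\sigma_k^l=\sum_{U\subset[l],\ |U|=k}z_U^l.$$
Then $\sigma_0^l=F_{[l]}v$, and $\sigma_N^m=0$ by (A.1) and (A.3). Group the sets of size $k+1$ according to their first $k$ elements. By (A.5) and (A.4),
$$\sigma_{k+1}^l=\sum_{\substack{U\subset[l-1]\\|U|=k}}(I-\Pi_U)F_lz_U^{l-1}=F_l\sigma_k^{l-1}-\sum_{\substack{U\subset[l-1]\\|U|=k}}\zeta_U^l,\qquad \zeta_U^l:=\Pi_UF_lz_U^{l-1}.$$
By (A.3) and (A.2), $\zeta_U^l\in Z_U$. Apply this recursion $N$ times, starting from $\sigma_N^m=0$. Since $F_m\cdots F_{m-N+1}\sigma_0^{m-N}=F_{[m]}v$, we obtain
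$$F_{[m]}v=\sum_{b=0}^{N-1}F_m\cdots F_{m-b+1}\sum_{\substack{U\subset[m-b-1]\\|U|=N-1-b}}\zeta_U^{m-b},$$
where the product is empty for $b=0$.

Expand each $\zeta_U^{m-b}$ as an element of $Z_U$. This produces terms $F_Sv$ with coefficients of modulus at most one, where
$$S=S'\cup\{m-b+1,\dots,m\},\qquad S'\subset U.$$
Thus $|S|<N$. The number $m-b$ is the largest element of $[m]\setminus S$, so $S$ determines $b$ and $S'$. The number of sets $U$ that contribute to $S$ is
$$\binom{m-b-1-|S'|}{N-1-b-|S'|}=\binom{m-|S|-1}{N-1-|S|}.$$
This proves (6). ∎

### A.2 Proof of Lemma 2

The case $a=0$ is trivial, so let $a>0$. Let $Q$ be the polynomial of degree less than $N$ with $Q(s)=(-1)^{N-1-s}a^{-s}$ for $s=0,\dots,N-1$. At an integer $m\ge N$, the Lagrange basis polynomial of the node $s$ takes the value $(-1)^{N-1-s}\binom ms\binom{m-s-1}{N-1-s}$. Hence the sequence $h_m^*=a^mQ(m)$ satisfies
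$$h_m^*=(-1)^{N-1-m}\quad(m<N),\qquad h_m^*=c_m(a)\quad(m\ge N).\tag{A.6}$$
Newton's interpolation formula gives
$$Q(m)=\sum_{t<N}(-1)^{N-1-t}(1+1/a)^t\binom mt.$$
Use $\sum_{m\ge0}\binom mta^m=a^t/(1-a)^{t+1}$ and put $\theta=(1+a)/(1-a)$. Then
$$\sum_{m\ge0}h_m^*=\frac1{1-a}\sum_{t<N}(-1)^{N-1-t}\theta^t=\frac{\theta^N-(-1)^N}2.$$
Subtracting $\sum_{m<N}h_m^*=(1-(-1)^N)/2$ gives the formula for $G_N(a)$.

For $m\ge L$, every power of $a$ in (7) has exponent at least $L-N+1$. Hence $c_m(a)\le(a/b)^{L-N+1}c_m(b)$, and summing gives the second assertion. ∎

### A.3 Proof of Theorem 1

Let $w_j$ stack the input samples on the $j$-th interval, and let $w_k'$ stack the first $i$ samples of the $k$-th interval. Solving the state equation gives
$$e(k\Delta+i)=D(p_k)w_k'+\sum_{m=0}^{k-1}H_m(p_{k-m-1},\dots,p_k)\,w_{k-m-1}.\tag{A.7}$$

We claim that
$$\|H_m(p_{k-m-1},\dots,p_k)\|_*\le c_m(a)\,\kappa_{k,m}(p).\tag{A.8}$$
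For $m<N$, this follows from the definition of $\kappa_{k,m}(p)$. For $m\ge N$, take $\|w\|_\infty\le1$ and apply Lemma 1 with the inner product defined by $P$, with $F_j=F(p_{k-m-1+j})$ and $v=R(p_{k-m-1})w$. Multiply (6) by $\Theta(p_k)$. Each vector $\Theta(p_k)F_Sv$ is a kernel $H_{|S|}$, evaluated on a subsequence that keeps both end points and applied to $w$. Its Euclidean norm is therefore at most $\kappa_{k,m}(p)$. This proves (A.8), and (i) follows from (A.7).

If the jumps of $p$ are at most $\delta$, then consecutive terms of these subsequences are at distance at most $(m+1)\delta$. Hence $\kappa_{k,m}(p)\le\kappa((m+1)\delta)$, which gives the upper bound in (9).

For the lower bound, taking $k=0$ and a constant $p$ in (A.7) gives $\eta\le E(\delta)$. Taking $k=m+1$ and an input supported on the first interval gives $\kappa(\delta)\le E(\delta)$. Formula (10) is the case $\delta=\infty$, $\eta=0$, combined with Lemma 2.

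For (iii), note that an experiment can be delayed by prepending intervals with zero input. Hence all errors with $k\le L$ are at most $E_L\|u\|_\infty$, and $\kappa\le E_L\le E$. Now let $k>L$. In (A.7), the first term and the terms with $m<L$ together form the error at time $L\Delta+i$ for shifted signals. Their sum has norm at most $E_L\|u\|_\infty$. By (A.8), the remaining terms contribute at most $G_L(a)\kappa\|u\|_\infty$. ∎

### A.4 Proof of Theorem 2

Choose smooth functions $\chi_0,\chi_1:[0,1]\to[0,1]$, supported in $[0,\frac13]$ and $[\frac23,1]$ respectively, with $\chi_0(0)=\chi_1(1)=1$. For $a_1,\dots,a_N\in[0,a]$ and $\xi\in\mathbb R^N$, put
$$A_e=\operatorname{diag}(a_1,\dots,a_N),\qquad B_e(\mathbf p)=\chi_0(\mathbf p)\,[1,\dots,1]^\top,\qquad C_e(\mathbf p)=\chi_1(\mathbf p)\,\xi^\top.$$
The first $n$ coordinates define $\Sigma$. The others, with the output sign reversed, define $\hat\Sigma$. Since $\chi_0\chi_1=0$, both models have zero frozen transfer functions, so they are frozen-equivalent.

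With $h_m=\sum_j\xi_ja_j^m$, the kernels are $H_m=\chi_1(\mathbf p_{m+1})\chi_0(\mathbf p_0)h_m$. Consider the signal that equals $0$ before time $k$ and $1$ at time $k$, with inputs matching the signs of the $h_m$. It shows that
$$\kappa=\max_{m<N}|h_m|,\qquad E_L=\sum_{m<L}|h_m|,\qquad E=\sum_{m\ge0}|h_m|.$$
If all $a_j=0$ and $\sum_j\xi_j=1$, then $E=\kappa=1$. From now on let the $a_j$ be distinct and positive. The values $h_0,\dots,h_{N-1}$ can then be prescribed freely, by solving a Vandermonde system for $\xi$.

(i) Prescribe $h_m=(-1)^{N-1-m}$ for $m<N$, so that $\kappa=1$. The sequence $h$ obeys the linear recurrence with characteristic polynomial $\prod_j(z-a_j)$. The sequence $h^*$ of (A.6) has the same initial values and obeys the recurrence with polynomial $(z-a)^N$. As all $a_j\to a$, we therefore have $|h_m|\to|h_m^*|=c_m(a)$ for each $m$. Fatou's lemma gives
$$\liminf E\ge N+G_N(a),\qquad \liminf(E-E_L)\ge G_L(a).$$
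Theorem 1 gives the reverse inequalities, and also $E\ge\kappa$.

(ii) Prescribe $h_0=\dots=h_{N-2}=0$ and $h_{N-1}=1$.

(iii) Take the pair from (ii). For $\delta<1/(3N)$, at most $N$ jumps cannot lead from $[0,\frac13]$ to $[\frac23,1]$. Hence $\kappa(\delta)=0$, and likewise all $\gamma_j$ vanish. On the other hand, $h_m\ne0$ for arbitrarily large $m$, because the $a_j$ are distinct and nonzero and $\xi\ne0$. For such an $m$ with $(m+1)\delta\ge1$, a ramp from $0$ to $1$ in $m+1$ steps gives $E(\delta)\ge|h_m|>0$. ∎

### A.5 Proof of Theorem 3

By compactness, the resolvent of $A_e(\mathbf p)$ is uniformly bounded on $|z|=\rho$. Cauchy's formula then gives $\|A_e(\mathbf p)^l\|\le M\rho^l$ for a constant $M$. Thus Assumption 1 holds with $P=I$ and $a=M\rho^\Delta\le1/(4N)$.

We have $(1+a)/(1-a)\le\exp(8a/3)$, and $\exp(x)-1\le3x/2$ for $0\le x\le2/3$. Hence $G_N(a)\le2Na$. Now apply (11) with $L=N$. ∎

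### A.6 Proof of Theorem 4

Let $\Omega$ be the given neighborhood of $\mathbb P$. The entries of $F,R,\Theta$ lie in the finite-dimensional space $\mathcal F_\Delta$ spanned by products of at most $\Delta$ functions from $\mathcal F$. On a finite-dimensional space of functions analytic on $\Omega^l$, the supremum over $\mathbb P^l$ is a norm. It therefore controls the derivatives of each fixed order on $\mathbb P^l$.

Put
$$\Gamma=\max_{j<N}\gamma_j,\qquad \phi(\delta)=\sum_{j<N}\gamma_j\delta^j.$$
Below, $K$ denotes constants with the dependence allowed in the theorem.

**Step one: $\Gamma=0$ implies $\kappa=0$.** This step holds for any analytic $F,R,\Theta$ with state dimension $N$, stable or not. It adapts the rank argument for time-varying systems of Silverman and Meadows (1967).

Consider the operations $f\mapsto Ff$ and $f\mapsto\partial_lf$, $1\le l\le n_p$, on $\mathbb R^N$-valued functions. Let $\mathcal W_j$ be the finite set of functions obtained from the columns of $R$ by at most $j$ operations. Let $W_j(\mathbf p)$ be the span of their values at $\mathbf p$, and let $W_{-1}=\{0\}$.

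By the Leibniz rule, each $f\in\mathcal W_{N-1}$ is a linear combination of columns of products $\partial^{\nu_m}F\cdots\partial^{\nu_1}F\,\partial^{\nu_0}R$, with $m<N$ and total derivative order less than $N$. Multiplying such a product by $\Theta$ gives a derivative of $H_m$ at $(\mathbf p,\dots,\mathbf p)$. So $\Gamma=0$ implies
$$\Theta(\mathbf p)W_{N-1}(\mathbf p)=0\qquad(\mathbf p\in\mathbb P).$$

Rank is lower semicontinuous, so there is an open ball $\mathbb B\subset\mathbb P$ on which the dimensions of $W_0,\dots,W_{N-1}$ are all constant. If $W_{N-1}=\mathbb R^N$ there, then $\Theta=0$ on $\mathbb B$. If $W_0=\{0\}$ there, then $R=0$ on $\mathbb B$. In both cases all $H_m$ vanish on $\mathbb B^{m+2}$.

Otherwise $1\le\dim W_0\le\dim W_{N-1}\le N-1$, so $W_j=W_{j+1}$ on $\mathbb B$ for some $0\le j\le N-2$. Shrink $\mathbb B$ so that a matrix $\Phi$ with columns in $\mathcal W_j$ gives a basis of $W_j$ at each point. Let $\Pi(\mathbf p)$ be the orthogonal projection onto $W_j(\mathbf p)$. Differentiating $\Pi\Phi=\Phi$ gives
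$$(\partial_l\Pi)\Phi=(I-\Pi)\partial_l\Phi=0,$$
since the columns of $\partial_l\Phi$ lie in $W_{j+1}=W_j$. Hence $(\partial_l\Pi)\Pi=0$. By transposition $\Pi\,\partial_l\Pi=0$, and so $\partial_l\Pi=\partial_l(\Pi^2)=0$.

Thus $W_j$ is a constant subspace on $\mathbb B$. For every $\mathbf p\in\mathbb B$, it contains the range of $R(\mathbf p)$, is invariant under $F(\mathbf p)$, and is annihilated by $\Theta(\mathbf p)$. Again all $H_m$ vanish on $\mathbb B^{m+2}$. By analyticity they vanish identically, and $\kappa=0$.

**Step two: $\kappa\le K\Gamma$.** We may assume $\kappa>0$, and then $\kappa=1$ after scaling $C$ and $\hat C$ by a common factor. We first show that the kernels have a uniformly bounded realization.

Let $\mathcal K$ be the closed absolutely convex hull of the vectors
$$F(\mathbf p_s)\cdots F(\mathbf p_1)R(\mathbf p_0)w,\qquad s<N,\quad \mathbf p_j\in\mathbb P,\quad \|w\|_\infty\le1.$$
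This is a compact set. For $\mathbf p\in\mathbb P$, $\|w\|_\infty\le1$ and $x\in\mathcal K$,
$$R(\mathbf p)w\in\mathcal K,\qquad \|\Theta(\mathbf p)x\|\le1,\qquad F(\mathbf p)x\in2^N\mathcal K.\tag{A.9}$$
The second relation follows from $\kappa=1$. The third follows from Lemma 1 with $m=N$, because $c_N(a)=(1+a)^N-1<2^N$.

Choose a basis of the span of $\mathcal K$ that consists of points of $\mathcal K$ and has maximal absolute determinant (an Auerbach basis). By Cramer's rule, every point of $\mathcal K$ has coordinates in $[-1,1]$. Let $V$ be the matrix of this basis and $V^+$ a left inverse. By (A.9), the triple
$$(V^+FV,\ V^+R,\ \Theta V)$$
has the same kernels as $(F,R,\Theta)$. Its entries lie in $\mathcal F_\Delta$ and are bounded by $2^N$ on $\mathbb P$. Pad it with zeros to state dimension $N$.

If no constant $K$ existed, there would be a sequence of such triples with $\kappa=1$ and $\Gamma\to0$. The sequence is bounded in a finite-dimensional space. A subsequence therefore converges uniformly on $\mathbb P$, together with its derivatives. The limit has $\kappa=1$ and $\Gamma=0$, contradicting Step one.

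**Step three: Taylor expansion.** For $m<N$, the entries of $H_m$ lie in a fixed finite-dimensional space of analytic functions. Their derivatives of order at most $N$ are thus bounded on $\mathbb P^{m+2}$ by $K\kappa$. Together with Step two, this gives
$$K^{-1}\Gamma\le\kappa\le K\Gamma.\tag{A.10}$$
Let $\mathbf q=(\mathbf q_0,\dots,\mathbf q_{m+1})\in\mathbb P^{m+2}$ and $\bar{\mathbf p}=(\mathbf p,\dots,\mathbf p)\in\mathbb P^{m+2}$, with $\|\mathbf q_l-\mathbf p\|\le s$ for all $l$. Since $\mathbb P$ is convex, Taylor's formula gives
$$\Big\|H_m(\mathbf q)-\sum_{|\nu|<N}\frac{\partial^\nu H_m(\bar{\mathbf p})}{\nu!}(\mathbf q-\bar{\mathbf p})^\nu\Big\|_*\le K\Gamma s^N.\tag{A.11}$$
We also use the elementary inequality $\Gamma t^N\le t\,\phi(t)$ for $0\le t\le1$.

For the upper bound, take $\mathbf p=\mathbf q_0$ in (A.11). This gives $\kappa(s)\le K(\phi(s)+\Gamma s^N)$ for all $s\ge0$. Hence
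$$\kappa((l+1)\delta)\le K(l+1)^N\phi(\delta)\qquad(l\ge0,\ \delta\le1).$$
The weights $c_l(a)$ decay exponentially by Lemma 2, so (9) yields the upper bound in (13).

For the lower bound, let $0\le t\le1$ with $t\operatorname{diam}\mathbb P\le\delta$. Substitute $\mathbf q=\bar{\mathbf p}+t(\mathbf z-\bar{\mathbf p})$ in (A.11), where $\mathbf z$ ranges over $\mathbb P^{m+2}$. Then $\|H_m(\mathbf q)\|_*\le\kappa(\delta)$. The Taylor polynomial is therefore bounded by $\kappa(\delta)+K\Gamma t^N$ for all such $\mathbf z$.

As a polynomial in $\mathbf z-\bar{\mathbf p}$, its coefficients are $t^{|\nu|}\partial^\nu H_m(\bar{\mathbf p})/\nu!$. Since $\mathbb P$ is bounded and contains a ball, the supremum of a polynomial of degree less than $N$ over $\mathbb P^{m+2}$ controls these coefficients, uniformly in $\mathbf p\in\mathbb P$. Consequently
$$\phi(t)\le K_0\,\kappa(\delta)+K_0\,t\,\phi(t)$$
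for a constant $K_0$ with the allowed dependence. Choose $t=t_0\delta$, where $t_0=\min\{1,\ 1/\operatorname{diam}\mathbb P,\ 1/(2K_0)\}$. Then
$$t_0^{N-1}\phi(\delta)\le\phi(t)\le2K_0\,\kappa(\delta).$$
The lower bound in (9) now completes the proof of (13).

**Step four: frozen-equivalent models.** Here $\eta=\gamma_0=0$, so
$$\Gamma\delta^{N-1}\le\phi(\delta)\le N\Gamma\delta\qquad(0\le\delta\le1).$$
By (10) and (A.10), $E$ and $\Gamma$ are comparable. This gives (14). If $E>0$, then $\Gamma>0$, and (13) gives the exact order $\delta^r$.

It remains to attain each $r\in\{1,\dots,N-1\}$. Take $\Delta=1$, $\mathbb P=[0,1]$ and $A_e=0$. For $l=0,\dots,r$, let the $(l+1)$-th entries of $C_e(\mathbf p)$ and $B_e(\mathbf p)$ be $\binom rl\mathbf p^l$ and $(-\mathbf p)^{r-l}$ respectively. Let all other entries be zero, and split the $N$ coordinates between the two models. Then $H_0=(\mathbf p_1-\mathbf p_0)^r$ and all other kernels vanish. The models are frozen-equivalent, and $E(\delta)=\delta^r$. ∎

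### A.7 Proof of Theorem 5

Choose an integer $b\ge1$ with $M\rho^b\le\frac12$. Write $m=lb+s$ with $0\le s<b$. In a product $F_m\cdots F_1v$, absorb the first $s$ factors into the vector, and group the remaining factors into $l$ blocks of length $b$. Each block has norm at most $\frac12$.

By Lemma 1, or trivially if $l<N$, the product is a linear combination of vectors $F_Sv$ with $|S|<Nb$. The absolute values of the coefficients sum to at most $c_l(\frac12)$. Now apply Lemma 1 with $a=M$ to each of these vectors that has $|S|\ge N$. We obtain a combination of vectors $F_Sv$ with $|S|<N$, whose coefficients have absolute sum at most
$$c_m'=c_{\lfloor m/b\rfloor}(\tfrac12)\,\max_{j<Nb}c_j(M).$$
These weights decay exponentially. Use them in (A.8), and replace $2^N$ by $c_N'\ge1$ in Step two of Appendix A.6. The remaining arguments are unchanged. ∎

### A.8 Proof of Lemma 3

The identities $T\hat A=AT$, $T\hat B=B$ and $CT=\hat C$ make the sum in (15) telescope to (4).

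In each term of (15), the factor to the left of the bracket has norm at most $K_C\alpha^i$. The factor to the right maps inputs of peak at most one to states of $\hat\Sigma$, which have norm at most $\mu_1$. Hence
$$\|H_s(\mathbf p_0,\dots,\mathbf p_{s+1})\|_*\le K_C\,\alpha^i\mu_1\sum_{j=0}^s\|T(\mathbf p_j)-T(\mathbf p_{j+1})\|.$$
Along a signal $p$, we have $\|T(p_j)-T(p_{j+1})\|\le K_M(p)K_T$. By the triangle inequality, the sum above is at most $(m+1)K_M(p)K_T$ for every subsequence of $(p_{k-m-1},\dots,p_k)$. This proves the bound on $\kappa_{k,m}(p)$.

For the last assertion, consider a signal with a single switch, from $\mathbf p$ to $\mathbf q$. A pulse $w$ applied $l'+1$ steps before the switch produces, $l$ steps after it, the error
$$C(\mathbf q)A(\mathbf q)^l\,[T(\mathbf p)-T(\mathbf q)]\,\hat A(\mathbf p)^{l'}\hat B(\mathbf p)\,w.$$
Let $l,l'$ range over $0,\dots,n-1$. By frozen minimality, continuity and compactness, the frozen observability and reachability matrices have uniformly bounded one-sided inverses. Hence $\|T(\mathbf p)-T(\mathbf q)\|$ is at most a constant times the maximum of $E(\|\mathbf p-\mathbf q\|)$ over the phases.

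If this maximum is $o(\|\mathbf p-\mathbf q\|)$, then $T$ has zero derivative along every segment in $\mathbb P$. Since $\mathbb P$ is convex, $T$ is constant. ∎
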